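# Feasibility Verification and Convergent Upper Bounds for Stable Factorable Problems Without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial branch-and-bound (SBB) algorithms need valid upper bounds that converge to the globally minimal value. For nonconvex problems with equality and inequality constraints, Füllner et al. (2024) obtain such bounds if the linear independence constraint qualification holds at all globally minimal points. We show that neither a constraint qualification nor differentiability is needed if the equality constraints are factorable or, more generally, definable from exp and arctan. It suffices that the minimal value is upper semicontinuous under uniformly small perturbations of the constraints. Our SBB algorithm then terminates for every positive tolerance, in every dimension and for arbitrarily singular feasible sets. If all data are definable, this stability condition is also necessary for methods that use only bounds on function values and a parametric description of the data, and that are required to converge for every such description. For general continuously differentiable constraints, the Mangasarian-Fromovitz condition at one globally minimal point suffices. The results are theoretical, and the general test involves an exhaustive search.

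**Keywords:** branch-and-bound • deterministic upper bounds • feasibility verification • stability • o-minimal structures • convergence

## 1. Introduction

This article is concerned with valid upper bounds for the value

$$
P(B):\qquad v^*:=\min_{x}\ f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\ i\in I,\qquad h_j(x)=0,\ j\in J,\qquad x\in D .
$$

Here $B\subset\mathbb R^n$ is a box, $I$ is finite, $J=\{1,\dots,q\}$, and all functions are continuous on $B$. The set $D\subseteq B$ is closed, semialgebraic, and given by a formula with rational coefficients. The usual setting is $D=B$. Other choices allow polynomial constraints to be treated exactly. An infeasible problem has the value $+\infty$.

An SBB algorithm stops when its lower and upper bounds for $v^*$ are close. Convergent lower bounds are readily available. An upper bound, however, asserts that a feasible point exists, and an approximate solution of $h(x)=0$ does not prove this.

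For inequality constraints, convergent procedures are due to Kirst et al. (2015), Kirst and Füllner (2025), and Schwarze et al. (2025). For equality constraints, Kearfott (1998) and Domes and Neumaier (2015) use interval Newton tests, and Füllner et al. (2021) prove convergence of a test based on Miranda's theorem. Füllner et al. (2024, Theorems 2–4 and Corollary 3) treat both kinds of constraints by approximating active index sets. They assume continuously differentiable data and the linear independence constraint qualification (LICQ) at every globally minimal point.

A second line of research studies zeros that persist under all small continuous perturbations. Franek and Krčál (2015) relate their existence to the extension problem for maps into spheres. For piecewise linear data, they show that existence is decidable up to dimension $2q-3$ and undecidable in general. Franek et al. (2018) compute the first two obstructions to an extension and use them to bound worst-case optimal values. Their implemented method is complete if the dimension is at most $q+1$ or if $q\le2$. Franek et al. (2016) give an algorithm that decides all robust systems of equations and inequalities with $n\le q$. They also prove that no algorithm does so for arbitrary $n$ and $q$ if it sees the functions only through interval enclosures, and they leave open whether this restriction on access is needed. With access to formulas, systems involving exp can be decided exactly if Schanuel's conjecture is true (Macintyre and Wilkie 1996).

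We obtain an unconditional result in all dimensions by combining enclosures with the *form* of the expression for $h$. The idea is as follows. If $h$ had no zero in some region, its sign pattern would define a labeled triangulation of that region. The size of this triangulation can be bounded in advance from the form of $h$, however small $\min\|h\|$ may be. Hence, a zero is verified once finitely many labeled complexes have been ruled out. Conversely, any complex that survives yields a small perturbation without zeros. The undecidable extension problem is never solved, because only complexes of bounded size are examined.

### 1.1. Contribution

We call $P(B)$ *stable* if $v^*$ is finite and upper semicontinuous under uniform perturbations of $g$ and $h$ (Definition 2).

1. If $h$ is definable from exp and arctan and a formula for it is supplied, our SBB algorithm terminates on every stable problem (Theorem 3(a) and Corollary 3). There is no condition on $n$, $q$, derivatives, or the set of minimal points. The functions $f$ and $g$ need only be continuous, and the coefficients of $h$ need not be known exactly.
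2. For $D=B$ and continuously differentiable constraints, no formula is needed if the Mangasarian-Fromovitz constraint qualification (MFCQ) holds at one globally minimal point (Theorem 3(b)). Our result therefore covers every problem covered by Füllner et al. (2024).
3. If in item 1 the data are also subanalytic and the enclosures converge linearly, the number of iterations is polynomial in $1/\varepsilon$, with an exponent that depends on the problem (Theorem 4).
4. For definable data, stability cannot be weakened within the class of enclosure methods specified in Section 5.1 (Theorem 5 and Corollary 4).

We also show that bounded factorable systems with computable coefficients are quasi-decidable in all dimensions (Corollary 2). For these systems, the restriction on access in the negative result of Franek et al. (2016) is thus essential.

### 1.2. Structure

Section 2 introduces stability and the required facts on definable functions. Section 3 develops the verification method, and Section 4 incorporates it into an SBB algorithm. Section 5 treats the necessity of stability and gives two examples. Section 6 concludes.

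Boxes have rational vertices and nonempty interior. We write $\mathrm w(X)$ for the diagonal length of a box and $\|\cdot\|$ for the maximum norm. The unit vectors of $\mathbb R^q$ are $e_1,\dots,e_q$, and $e_{-j}:=-e_j$. The numbers $\pm1,\dots,\pm q$ are called *labels*. We assume $q\ge1$. This can always be arranged by adding a variable $x_{n+1}\in[-1,1]$ and the equation $x_{n+1}=0$.

## 2. Stability and Definable Functions

### 2.1. Bounding Procedures

A sequence of boxes is *exhaustive* if it is nested and its widths tend to zero. As in Füllner et al. (2024), we rely on convergent bounding procedures, such as interval arithmetic.

**Definition 1 (Bounding Procedures).** For each $\varphi\in\{f,g_i,h_j\}$ and each box $X\subseteq B$, let rational numbers $\ell_\varphi(X)\le\min_X\varphi$ and $u_\varphi(X)\ge\max_X\varphi$ be given. Put
$$\operatorname{gap}(X):=\max_\varphi\,\bigl(u_\varphi(X)-\ell_\varphi(X)\bigr).$$
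The procedures are *convergent* if $\operatorname{gap}(X_k)\to0$ along every exhaustive sequence.

Convergence is assumed throughout. Repeated bisection of $B$ along a longest edge generates the *bisection tree*. On this tree, we intersect the enclosures of each box with those of its parent.

**Lemma 1.** *(a) For each $\eta>0$, only finitely many boxes of the tree have a gap larger than $\eta$.*

*(b) There is a constant $C$ such that, for each $\omega>0$, at most $C\omega^{-n}$ boxes of the tree have width at least $\omega$.*

**Proof.** Bisection does not increase the ratio of the longest to the shortest edge beyond the maximum of 2 and the ratio for $B$. Hence, $\operatorname{vol}(X)\ge c\,\mathrm w(X)^n$ on the tree for some $c>0$. The $2^d$ boxes of depth $d$ have volume $2^{-d}\operatorname{vol}(B)$. Summing over the depths with $2^{-d}\operatorname{vol}(B)\ge c\,\omega^n$ gives (b).

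The boxes in (a) form a subtree. If it were infinite, it would have an infinite branch by König's lemma. This branch is exhaustive by (b), which contradicts convergence. □

### 2.2. Stable Problems

**Definition 2 (Stability).** An *$\eta$-perturbation* of $P(B)$ is obtained by replacing $g$ and $h$ with continuous maps at uniform distance at most $\eta$ on $B$. The objective function and $D$ remain fixed. Let $v(\eta)$ be the supremum of the minimal values of all $\eta$-perturbations, and let $v^+:=\lim_{\eta\downarrow0}v(\eta)$. The problem is *stable* if $v^+=v^*<\infty$.

The function $v$ is nondecreasing and satisfies $v(\eta)\ge v^*$. It corresponds to the worst-case optimal value of Franek et al. (2018, Section 5). For $t\in\mathbb R$ and $s>0$, define the compact set
$$Z(t,s):=\{x\in D\mid f(x)\le t,\ g_i(x)\le-s,\ i\in I\}.$$

**Definition 3 (Deflection).** A continuous map $\rho:B\to\mathbb R^q$ is a *deflection for $(t,s)$* if

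- $\rho$ has no zero in $Z(t,s)$, and
- for each $x\in Z(t,s)$ with $\|h(x)\|>s$, there is some $j$ with $\rho_j(x)h_j(x)>0$.

The next lemma adapts the link between perturbations and extensions in Franek and Krčál (2015, Lemma 3.3).

**Lemma 2.** *(a) Let $\rho$ be a deflection for $(t,s)$, and let $\alpha>0$. Then the problem with constraint functions*
$$\tilde g_i:=g_i+s,\qquad \tilde h:=\Bigl(1-\frac{s}{\max\{s,\|h\|\}}\Bigr)h+\alpha\rho\tag{1}$$
*has no feasible point with $f(x)\le t$, and it is an $(s+\alpha\max_B\|\rho\|)$-perturbation. In particular, $v(2s)>t$.*

*(b) If $v(s/2)>t$, then there is a polynomial deflection for $(t,s)$.*

**Proof.** (a) The distance estimate follows directly from (1). A feasible point with $f(x)\le t$ would lie in $Z(t,s)$. If $\|h(x)\|\le s$, then $\tilde h(x)=\alpha\rho(x)\ne0$. Otherwise, $\tilde h(x)$ is a positive combination of $h(x)$ and $\rho(x)$, which have the same nonzero sign in some component. So there is no such point, and by compactness the perturbed minimal value exceeds $t$. A small $\alpha$ gives $v(2s)>t$.

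(b) Take an $(s/2)$-perturbation $(\tilde g,\tilde h)$ with minimal value above $t$. On $Z(t,s)$ we have $\tilde g\le0$, so $\tilde h$ has no zero there. A sufficiently close polynomial approximation $\rho$ of $\tilde h$ has no zero in $Z(t,s)$ either and satisfies $\|\rho-h\|\le s$. Then $|h_j(x)|>s$ implies $\rho_j(x)h_j(x)>0$. □

We say that *MFCQ holds at a feasible point $\hat x$* if $D=B$, the maps $g$ and $h$ are continuously differentiable near $\hat x$, the Jacobian $h'(\hat x)$ has rank $q$, and some $d\in\ker h'(\hat x)$ is a direction of strict descent for all active inequality constraints, including the active box constraints. LICQ implies MFCQ.

**Lemma 3.** *Let MFCQ hold at $\hat x$. There are constants $C,\eta_0>0$, independent of $f$, with the following property. For $0<\eta\le\eta_0$ and*
$$\hat v(\eta):=\max\{f(x)\mid x\in B,\ \|x-\hat x\|\le C\eta\},$$
*there is an affine map $\Delta:[-1,1]^q\to Z(\hat v(\eta),\eta)$ with $\|h(\Delta(y))-4\eta y\|\le\eta$ for all $y$. Moreover, $v(\eta)\le\hat v(\eta)$. Thus, MFCQ at one globally minimal point implies stability.*

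**Proof.** Let $E$ be a right inverse of $h'(\hat x)$. Scale $d$ so that every active inequality constraint has derivative at most $-2$ in all directions $d+4Ey$ with $y\in[-1,1]^q$. Put $\Delta(y):=\hat x+\eta(d+4Ey)$. Uniformly in $y$, we have $h(\Delta(y))=4\eta y+o(\eta)$, and the active constraints take values at most $-2\eta+o(\eta)$. The inactive ones stay below a negative constant. This proves the first claim.

For an $\eta$-perturbation, we get $\tilde g\circ\Delta\le0$ and $\|\tilde h(\Delta(y))-4\eta y\|\le2\eta$. By the theorem of Miranda (1940), $\tilde h\circ\Delta$ has a zero. Hence, $v(\eta)\le\hat v(\eta)$. □

### 2.3. Templates

Let $\mathcal R$ be the ordered field of real numbers with the additional functions $\exp$ and $\arctan$.

**Definition 4 (Template).** A *template* for a map $F:B\to\mathbb R^m$ is a first-order formula $\psi(a,x,y)$ in the language of $\mathcal R$, without real parameters, such that for some real vector $a$ the set $\{(x,y)\mid x\in B,\ \psi(a,x,y)\}$ is the graph of $F$. A map that has a template is called *definable*.

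We call a function *factorable* if it is composed of variables, real constants, arithmetic operations, powers, $\exp$, $\log$, $\sin$, $\cos$, $\arctan$, $|\cdot|$, $\min$, and $\max$, with all subexpressions defined and continuous on $B$. Such functions are definable, because $\sin$ and $\cos$ on a bounded interval can be expressed through the inverse of $\arctan$. A template is obtained from the expression and an integer bound on the arguments of $\sin$ and $\cos$. The constants become the vector $a$, which our algorithms do not need to know.

An ordered structure is *o-minimal* if each of its subsets that is definable with parameters is a finite union of points and intervals. We use the following known results.

**Theorem 1.** *(a) (Berarducci and Servi 2004.) Every expansion of the real field by finitely many Pfaffian functions, in particular $\mathcal R$, satisfies a recursively axiomatized theory $\mathcal T$ all of whose models are o-minimal.*

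*(b) (Triangulation; van den Dries 1998, Chapter 8, Theorem 2.9.) In an o-minimal expansion of a real closed field, let $E$ be closed, bounded, and definable, with definable subsets $E_1,\dots,E_m$. Then there are a finite simplicial complex $K$ and a definable homeomorphism $|K|\to E$ such that each $E_i$ is a union of images of open simplices.*

*(c) (Trivialization; van den Dries 1998, Chapter 9, Theorem 1.7.) In an o-minimal expansion of the real field, let $\Pi$ and $E_1,\dots,E_m\subseteq\Pi\times B$ be definable. Then $\Pi$ has a finite partition into definable pieces with the following property. For each piece $\Pi'$ and each $p_0\in\Pi'$, there is a definable family of homeomorphisms $\tau_p:B\to B$, $p\in\Pi'$, that map the fiber of each $E_i$ over $p$ onto its fiber over $p_0$.*

We include the axioms of real closed ordered fields in $\mathcal T$. A standard compactness argument then makes the size of triangulations computable. For related explicit bounds in the restricted Pfaffian case, see Binyamini and Vorobjov (2022).

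**Lemma 4.** *Given a finite simplicial complex $L$ with rational vertices and parameter-free formulas $\psi_1(a,x),\dots,\psi_m(a,x)$, one can compute a number $N$ with the following property. For every real vector $a$, there are a complex $K$ with at most $N$ simplices and a homeomorphism $\Phi:|K|\to|L|$ such that each set $\{x\in|L|\mid\psi_i(a,x)\}$ is a union of images of open simplices.*

**Proof.** A *scheme* consists of a finite simplicial complex $K$ whose vertices are unit vectors, $m$ sets of simplices of $K$, and a parameter-free formula $\chi(b,z,x)$. Enumerate all schemes. For the $\nu$th scheme, let $\Theta_\nu(a)$ be the following first-order statement: for some $b$, the formula $\chi(b,\cdot,\cdot)$ defines a homeomorphism $|K|\to|L|$ that maps the union of the open simplices in the $i$th set onto $\{x\in|L|\mid\psi_i(a,x)\}$, for $i=1,\dots,m$.

By Theorem 1(a) and (b), every tuple $a$ in every model of $\mathcal T$ satisfies some $\Theta_\nu$. By the compactness and completeness theorems of first-order logic, $\mathcal T$ proves
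$$\forall a\ \bigl(\Theta_1(a)\vee\dots\vee\Theta_r(a)\bigr)$$
for some $r$. Since $\mathcal T$ is recursively axiomatized, enumerating its proofs finds such an $r$. The sentence is true in $\mathcal R$. Let $N$ be the largest number of simplices in the first $r$ schemes. □

Trivialization allows us to transport deflections.

**Lemma 5.** *Let $f,g,h$ and $\Pi\subseteq\mathbb R\times(0,\infty)$ be definable in an o-minimal expansion of the real field. Then $\Pi$ has a finite definable partition with the following property. For each piece $\Pi'$ and each $(t_0,s_0)\in\Pi'$, there is a definable family of homeomorphisms $\tau_{t,s}:B\to B$, $(t,s)\in\Pi'$, such that $\rho\circ\tau_{t,s}$ is a deflection for $(t,s)$ whenever $\rho$ is one for $(t_0,s_0)$.*

**Proof.** Apply Theorem 1(c) to the families with fibers $Z(t,s)$, $\{\|h\|>s\}$, $\{h_j>0\}$, and $\{h_j<0\}$, $j\in J$. Definition 3 depends on the problem only through these sets. □

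## 3. Feasibility Verification on a Partition

We work with a whole partition $\mathcal P$ of $B$ into finitely many boxes. In Section 4, it consists of the leaves of the branch-and-bound tree.

### 3.1. Verified Signs

The *verified signs* on a box $X$ are the labels in
$$S(X):=\{j\mid \ell_{h_j}(X)>0\}\cup\{-j\mid u_{h_j}(X)<0\}.$$
Thus, $\langle e_\lambda,h\rangle>0$ on $X$ for each $\lambda\in S(X)$.

A box is *excluded* if $S(X)\neq\emptyset$, if $\ell_{g_i}(X)>0$ for some $i$, or if $X\cap D=\emptyset$. The last condition is decidable by Tarski's theorem. For $\bar u\in\mathbb R\cup\{+\infty\}$, a box is *undecided at level $\bar u$* if it is not excluded and $\ell_f(X)\le\bar u$. The partition has *accuracy $\eta>0$ up to level $\bar u$* if all of its boxes that are undecided at this level have gap at most $\eta$. Define

$$
\begin{aligned}
A&:=D\cap\bigcup\{X\in\mathcal P\mid S(X)\ne\emptyset\},\\
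Y(t)&:=A\cup\Bigl(D\cap\bigcup\{X\in\mathcal P\mid u_f(X)\le t,\ u_{g_i}(X)\le0,\ i\in I\}\Bigr).
\end{aligned}
$$

**Lemma 6.** *(a) The map $h$ has no zero in $A$. Each zero of $h$ in $Y(t)$ is feasible and satisfies $f(x)\le t$.*

*(b) Let $\mathcal P$ have accuracy $\eta$ up to level $\bar u$, and let $t\le\bar u$ be finite. Then $Z(t,\eta)\subseteq Y(t+\eta)$, and each $x\in Z(t,\eta)$ with $\|h(x)\|>\eta$ lies in $A$.*

**Proof.** Part (a) follows from the definitions. For (b), let $x\in Z(t,\eta)\setminus A$ and $x\in X\in\mathcal P$. Then $S(X)=\emptyset$, and $X$ is undecided at level $\bar u$. Hence, $\operatorname{gap}(X)\le\eta$. This gives $u_f(X)\le t+\eta$ and $u_{g_i}(X)\le0$, so $x\in Y(t+\eta)$. Since $\ell_{h_j}(X)\le0\le u_{h_j}(X)$, it also gives $\|h(x)\|\le\eta$. □

It remains to verify a zero of $h$ in $Y(t)$. To this end, we compute a semialgebraic triangulation of $D$ in which all sets $X\cap D$, $X\in\mathcal P$, are subcomplexes (Basu et al. 2006, Theorem 5.43). The complex can be taken with rational vertices, and the homeomorphism onto $D$ is definable without parameters. We identify $D$ with this complex. For $D=B$, a linear triangulation suffices.

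Fix $Y=Y(t)$, and let $L$ be its subcomplex. For a closed simplex $\sigma\in L$, put
$$S(\sigma):=\bigcup\{S(X)\mid X\in\mathcal P,\ \sigma\subseteq X\}.$$
The set $S(\sigma)$ contains no opposite labels, and it can only grow when we pass to a face of $\sigma$. Moreover, $\sigma\subseteq A$ if and only if $S(\sigma)\ne\emptyset$.

### 3.2. A Homological Test

The first test is a rational version of the primary obstruction used by Franek et al. (2018). For each simplex $\sigma\subseteq A$, choose $\lambda(\sigma)\in S(\sigma)$ and map the barycenter of $\sigma$ to $e_{\lambda(\sigma)}$. The labels chosen along a chain $\sigma_0\subset\dots\subset\sigma_r$ all belong to $S(\sigma_0)$, so no two are opposite. We obtain a simplicial map $\mu_A$ from the barycentric subdivision of $A$ to the boundary of the cross-polytope in $\mathbb R^q$.

If $x$ lies in the open simplex of this chain, then both $\mu_A(x)$ and $h(x)$ have a positive inner product with $e_{\lambda(\sigma_r)}$. Hence, $\mu_A$ and $h|_A$ are linearly homotopic in $\mathbb R^q\setminus\{0\}$.

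**Test H** succeeds if some class $z\in\widetilde H_{q-1}(A;\mathbb Q)$ vanishes in $Y$ and satisfies $(\mu_A)_*z\ne0$.

This can be checked by linear algebra in time polynomial in the size of the subdivided complex. If the test succeeds, then $h$ has a zero in $Y$. Otherwise, $(\mu_A)_*=(h|_A)_*$ would factor through the homology of $Y$.

### 3.3. Countermodels

The second test searches for a combinatorial sign pattern without zeros that agrees with all verified signs.

**Definition 5 (Countermodel).** A *countermodel* for $Y$ consists of a finite simplicial complex $K$, an inclusion-preserving map $\gamma$ from the simplices of $K$ to those of $L$, and a label $\lambda(w)$ for each vertex $w$ of $K$, subject to three conditions:

- (M1) For each $\sigma\in L$, the subcomplex $K_\sigma:=\{\kappa\in K\mid\gamma(\kappa)\subseteq\sigma\}$ has the integral homology of a point.
- (M2) No edge of $K$ has opposite labels at its ends.
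- (M3) $-\lambda(w)\notin S(\gamma(w))$ for each vertex $w$.

Condition (M2) is familiar from Tucker's lemma. Condition (M1) replaces the requirement that $K$ be a subdivision of $L$. It is weaker, and it can be checked by integer linear algebra.

Given a template for $h$, apply Lemma 4 to the formulas for the open simplices of $L$ and for the sets $\{h_j>0\}$ and $\{h_j<0\}$, $j\in J$. Let $N$ be the resulting number.

**Test T** succeeds if $Y$ has no countermodel with at most $N$ simplices.

Up to isomorphism, there are finitely many candidates, so this is a finite computation.

**Lemma 7.** *If Test T succeeds, then $h$ has a zero in $Y$.*

**Proof.** Suppose that $h$ has no zero in $Y$. Take $K$ and $\Phi$ from Lemma 4 for the parameter vector that defines $h$. Let $\gamma(\kappa)$ be the simplex of $L$ whose relative interior contains the image of the open simplex $\kappa$. By continuity, $\gamma$ preserves inclusions. Moreover, $\Phi$ maps $|K_\sigma|$ onto $\sigma$, which gives (M1).

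For each vertex $w$, choose a label with $\langle e_{\lambda(w)},h(\Phi(w))\rangle>0$. Then (M3) holds because $\Phi(w)\in\gamma(w)$. If an edge had opposite labels, some $h_j\circ\Phi$ would take both signs on the open edge. This contradicts the choice of $K$, so (M2) holds. We have found a countermodel with at most $N$ simplices, and Test T fails. □

The next lemma shows that (M1) is strong enough, although $|K|$ need not be homotopy equivalent to $Y$.

**Lemma 8.** *If $Y$ has a countermodel of any size, then $h|_A$ extends to a continuous map $Y\to\mathbb R^q\setminus\{0\}$.*

**Proof.** *Step 1: Comparison of $K$ and $L$.* Mapping the barycenter of $\kappa$ to the barycenter of $\gamma(\kappa)$ defines a simplicial map $\pi$ between the barycentric subdivisions of $K$ and $L$. It satisfies $\pi(\kappa)\subseteq\gamma(\kappa)$. For a subcomplex $L'\subseteq L$, put $K_{L'}:=\{\kappa\mid\gamma(\kappa)\in L'\}$. This assignment respects unions and intersections.

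We claim that $\pi:|K_{L'}|\to|L'|$ is an isomorphism in integral homology, and we use induction on the number of simplices of $L'$. The claim is trivial for the empty complex. If $L'$ consists of one simplex and its faces, it follows from (M1). Otherwise, let $\sigma$ be maximal in $L'$. Then $L'$ is the union of $L'\setminus\{\sigma\}$ and the complex of faces of $\sigma$, and these two intersect in $\partial\sigma$. All three complexes are smaller than $L'$. The Mayer-Vietoris sequence and the five lemma prove the claim. In particular, it holds for $|K|\to Y$ and for $|K_A|\to A$.

*Step 2: A map without zeros on $K$.* Let $\mu:|K|\to\mathbb R^q$ be affine on each simplex, with $\mu(w)=e_{\lambda(w)}$. By (M2), it has no zero. Let $y\in\kappa\in K_A$, and choose $\lambda\in S(\gamma(\kappa))$. Each vertex $w$ of $\kappa$ has $\lambda\in S(\gamma(w))$, so $\lambda(w)\ne-\lambda$ by (M3). Hence,
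$$\langle e_\lambda,\mu(y)\rangle\ge0\qquad\text{and}\qquad\langle e_\lambda,h(\pi(y))\rangle>0.$$
It follows that the linear homotopy from $\mu$ to $h\circ\pi$ on $|K_A|$ avoids zero.

*Step 3: Extension.* Let $M$ be the mapping cylinder of $\pi$, with ends $|K|$ and $Y$. Let $M_A\subseteq M$ be the mapping cylinder of $|K_A|\to A$, and put $W:=|K|\cup M_A$. Then $(M,W)$ is a finite CW pair. The map $\mu$, the homotopy from Step 2, and $h|_A$ together define a continuous map $F:W\to\mathbb R^q\setminus\{0\}$.

By Step 1 and excision,
$$H_*(M,|K|)=0\qquad\text{and}\qquad H_*(W,|K|)\cong H_*(M_A,|K_A|)=0.$$
The exact sequence of the triple gives $H_*(M,W)=0$. By the universal coefficient theorem, $H^*(M,W;G)=0$ for every abelian group $G$.

For $q\ge2$, the sphere $S^{q-1}$ is connected, and its fundamental group acts trivially on all its homotopy groups. A map from $W$ into such a CW complex extends to $M$ if the groups $H^{r+1}(M,W;\pi_r(S^{q-1}))$ vanish for all $r$ (Hatcher 2002, Corollary 4.73). Hence, $F/\|F\|_2$ extends to a map $M\to S^{q-1}$. For $q=1$, the same holds because each component of $M$ contains exactly one component of $W$.

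Finally, $\log\|F\|_2$ extends to $M$ by Tietze's theorem. So $F$ extends to a map $M\to\mathbb R^q\setminus\{0\}$, whose restriction to $Y$ is the required extension. □

### 3.4. Verifying Feasible Points

**Algorithm 1** (Feasibility Verification and Upper Bound)

**Input:** A partition $\mathcal P$ with its bounds and, if available, a template for $h$.

1. Triangulate $D$ as in Section 3.1.
2. **for** the values $t\in\{u_f(X)\mid X\in\mathcal P\}$ in increasing order **do**
3. &emsp;If Test H succeeds for $Y(t)$, return $U:=t$.
4. &emsp;If a template is given and Test T succeeds for $Y(t)$, return $U:=t$.
5. Return $U:=+\infty$.

**Theorem 2.** *(a) If Algorithm 1 returns $U<\infty$, then there is a feasible point with $f(x)\le U$.*

*Suppose in addition that $\mathcal P$ has accuracy $\eta$ up to level $\bar u$.*

*(b) If a template for $h$ is given, then $\min\{U,\bar u\}\le v(2\eta)+\eta$.*

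*(c) If MFCQ holds at $\hat x$ and $\eta\le\eta_0$, then $\min\{U,\bar u\}\le\hat v(\eta)+\eta$, with or without a template. Here $\eta_0$ and $\hat v$ are as in Lemma 3.*

**Proof.** Part (a) follows from Section 3.2 and Lemmas 6(a) and 7.

Suppose that one of the available tests succeeds for $Y(t')$, where $t'$ is any real number. Then $Y(t')$ contains a zero of $h$, so $Y(t')\ne A$. Hence, $Y(t')=Y(t'')$ for the largest value $t''=u_f(X)\le t'$, and $U\le t'$ follows.

(b) Put $t:=v(2\eta)$. We may assume that $t$ is finite and $t\le\bar u$. Suppose that $Y(t+\eta)$ has a countermodel. By Lemma 8 and Tietze's theorem, there is a continuous map $\rho:B\to\mathbb R^q$ that equals $h$ on $A$ and has no zero in $Y(t+\eta)$. By Lemma 6(b), it is a deflection for $(t,\eta)$. Lemma 2(a) then gives $v(2\eta)>t$, a contradiction. Hence, Test T succeeds for $Y(t+\eta)$.

(c) Put $t:=\hat v(\eta)$, and again assume $t\le\bar u$. Take $\Delta$ from Lemma 3. On the boundary of $[-1,1]^q$, we have $\|h\circ\Delta\|\ge3\eta$. By Lemma 6(b), $\Delta$ maps the cube into $Y(t+\eta)$ and its boundary into $A$. The image $z$ of the fundamental class of the boundary therefore vanishes in $Y(t+\eta)$. On the boundary, $h\circ\Delta$ is linearly homotopic to $y\mapsto4\eta y$ in $\mathbb R^q\setminus\{0\}$. Thus, $(\mu_A)_*z=(h|_A)_*z\neq0$, and Test H succeeds. □

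For two first consequences, let $\mathcal Q_k$ be the partition into the boxes of depth $k$. By Lemma 1, the largest gap and the largest width in $\mathcal Q_k$ are bounded by some $\eta_k>0$ with $\eta_k\to0$. The first corollary extends Theorem 2 of Füllner et al. (2024).

**Corollary 1 (Local Verification).** *Let $\hat x$ be feasible, and assume one of the following:*

- *A template for $h$ is given, and for each $\delta>0$ there is some $\eta>0$ such that every $\eta$-perturbation has a feasible point within distance $\delta$ of $\hat x$.*
- *MFCQ holds at $\hat x$.*

*Then, given any exhaustive sequence of boxes $X_k\ni\hat x$, Algorithm 1 verifies for all large $k$ a feasible point within a computed distance $\delta_k$ of $\hat x$, where $\delta_k\to0$.*

**Proof.** Apply Algorithm 1 to $\mathcal Q_k$ with the objective function $\|x-\operatorname{mid}(X_k)\|$ and its exact bounds. This function differs from $\|x-\hat x\|$ by at most $\mathrm w(X_k)$. By Theorem 2(b) or (c) with $\bar u=+\infty$, the outputs $U_k$ tend to zero. Put $\delta_k:=U_k+\mathrm w(X_k)$. □

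**Corollary 2 (Quasi-Decidability).** *There is an algorithm that takes convergent bounding procedures and a template for $h$, never gives a wrong answer to the question whether $P(B)$ is feasible, and halts in both of the following cases: the problem is infeasible, or all its $\eta$-perturbations are feasible for some $\eta>0$.*

**Proof.** Put $f=0$. For $k=1,2,\dots$, answer "feasible" if Algorithm 1 returns a finite value for $\mathcal Q_k$, and "infeasible" if all boxes of $\mathcal Q_k$ are excluded. In the second case of the statement, the algorithm halts by Theorem 2(b). A box that is not excluded contains a point of $D$ that violates the constraints by at most $\eta_k$. If such boxes exist for all $k$, any cluster point of these points is feasible. So the algorithm also halts in the first case. □

## 4. Computing Upper Bounds Within an SBB Framework

In this section, $P(B)$ is assumed to be feasible. At a degenerate minimal point, verification may only be possible in boxes whose lower bounds exceed $v^*$. A pure best-first rule never refines such boxes, so we select a widest undecided box in every second iteration.

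**Algorithm 2** (SBB Algorithm)

**Input:** Problem $P(B)$, a tolerance $\varepsilon>0$ and, if available, a template for $h$.

1. Set $k:=0$, $\mathcal P_0:=\{B\}$, and $u_0:=+\infty$.
2. **repeat**
3. &emsp;Increase $k$ by one.
4. &emsp;Among the boxes of $\mathcal P_{k-1}$ that are undecided at level $u_{k-1}$, choose a widest one if $k$ is even and one with the smallest $\ell_f$ if $k$ is odd.
5. &emsp;Bisect it along a longest edge to obtain $\mathcal P_k$, and compute the bounds on the two new boxes.
6. &emsp;Apply Algorithm 1 to $\mathcal P_k$, and set $u_k:=\min\{u_{k-1},U\}$.
7. &emsp;Set $\ell_k:=\min\{\ell_f(X)\mid X\in\mathcal P_k\text{ is not excluded}\}$.
8. **until** $u_k-\ell_k\le\varepsilon$.

By Theorem 2(a), $u_k\ge v^*$. A box containing a globally minimal point is therefore always undecided, so steps 4 and 7 are well defined and $\ell_k\le v^*$. The proofs below remain valid with any selection rule in the odd iterations and with any larger valid lower bound in step 7.

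Let $\omega_k$ be the largest width of a box of $\mathcal P_k$ that is undecided at level $u_k$. Let $\eta_k$ now denote the maximum of $\omega_k$ and the gaps of these boxes. For $s\ge0$, put
$$v^-(s):=\min\{f(x)\mid x\in D,\ \|h(x)\|\le s,\ g_i(x)\le s,\ i\in I\}.$$
By compactness, $v^-(s)\to v^*$ as $s\downarrow0$.

**Theorem 3 (Convergence of Algorithm 2).** *Run Algorithm 2 without the stopping test. Then $\omega_k=O(k^{-1/n})$, $\eta_k\to0$, and*
$$v^-(\eta_k)-\eta_k\le\ell_k\le v^*\le u_k.$$
*In particular, $\ell_k\to v^*$. Moreover:*

*(a) If a template for $h$ is given, then $u_k\le v(2\eta_k)+\eta_k$ and hence $\lim_k u_k\le v^+$. If the problem is stable, then $u_k\to v^*$.*

*(b) If MFCQ holds at some globally minimal point, then $u_k\to v^*$, with or without a template.*

**Proof.** Only undecided boxes are divided, and $u_k$ is nonincreasing. So $\omega_k$ is nonincreasing. The even iterations up to $k$ thus divide $\lfloor k/2\rfloor$ distinct boxes of width at least $\omega_k$. Lemma 1(b) gives $\omega_k=O(k^{-1/n})$, and Lemma 1(a) then gives $\eta_k\to0$.

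A box $X$ attaining $\ell_k$ is undecided at level $u_k$, because $\ell_k\le v^*\le u_k$. Any $x\in X\cap D$ therefore satisfies $g_i(x)\le\eta_k$, $\|h(x)\|\le\eta_k$, and $f(x)\le\ell_k+\eta_k$. This proves the estimate for $\ell_k$.

The partition $\mathcal P_k$ has accuracy $\eta_k$ up to level $u_k$, and $u_k=\min\{U,u_k\}$ for the output $U$ in iteration $k$. So (a) follows from Theorem 2(b). In case (b), Theorem 2(c) at the given minimal point yields $u_k\le\hat v(\eta_k)+\eta_k$ for large $k$. The right-hand side tends to $v^*$. □

**Corollary 3 (Finite Termination).** *Assume that $P(B)$ is stable and a template for $h$ is given, or that MFCQ holds at some globally minimal point. Then, for each $\varepsilon>0$, Algorithm 2 stops after finitely many iterations with $\ell_k\le v^*\le u_k\le\ell_k+\varepsilon$.*

The next result applies, for instance, if the data are real analytic on a neighborhood of $B$.

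**Theorem 4 (Number of Iterations).** *Let $P(B)$ be stable, and let a template for $h$ be given. Assume that $f$, $g$, and $h$ have subanalytic graphs and that $\operatorname{gap}(X)=O(\mathrm w(X))$. Then there is some $\alpha\in(0,1]$, depending on the problem, such that Algorithm 2 stops after $O(\varepsilon^{-n/\alpha})$ iterations as $\varepsilon\downarrow0$.*

**Proof.** The graphs are compact, so the data are definable in the structure of globally subanalytic sets. This structure is o-minimal. Each function of one variable that is definable in it and tends to zero as $s\downarrow0$ is $O(s^\alpha)$ for some $\alpha>0$ (van den Dries 1986).

Apply Lemma 5 with $\Pi=\mathbb R\times(0,\infty)$. The set of pairs $(t,s)$ that admit a deflection is a union of pieces of the partition, so it is definable. Hence, so is
$$\beta(s):=\sup\{t\mid\text{there is a deflection for }(t,s)\}.$$
Lemma 2 gives $v(s/2)\le\beta(s)\le v(2s)$. By stability, $\beta(s)$ is finite for small $s$ and tends to $v^*$. The function $v^-$ is definable and tends to $v^*$ as well. For some $\alpha\in(0,1]$, it follows that
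$$v(2s)-v^-(s)\le\beta(4s)-v^-(s)=O(s^\alpha).$$
The assumption on the gap gives $\eta_k=O(k^{-1/n})$. By Theorem 3, $u_k-\ell_k=O(k^{-\alpha/n})$. □

Theorem 4 bounds the number of iterations and of calls to the bounding procedures. It does not bound the time spent in Test T.

## 5. The Role of the Stability Assumption

### 5.1. Necessity

An *enclosure method* is a deterministic procedure, computable or not, of the following kind. It receives $B$, $D$, and a template for $(f,g,h)$, and it calls the bounding procedures on boxes of its choice. From time to time, after finitely many calls, it announces a number $t$. The announcement asserts that there is a feasible point with $f(x)\le t$.

The method is *valid* if its announcements are true for all continuous data that fit the template, whether feasible or not, and for all convergent bounding procedures. Algorithm 2 without the stopping test is a valid enclosure method if it announces its finite values $u_k$ and halts when no undecided box is left.

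We call bounding procedures *strict* if $\ell_\varphi(X)<\min_X\varphi$ and $u_\varphi(X)>\max_X\varphi$ always hold. Convergent procedures become strict, and stay convergent, when each enclosure is widened by the longest edge length of $X$.

**Theorem 5.** *Let $f$, $g$, and $h$ be definable, and let $t<v^+$. Then there is a template for $(f,g,h)$ such that no valid enclosure method, given this template and strict convergent bounding procedures, announces a number at most $t$.*

**Proof.** Apply Lemma 5 in $\mathcal R$ with $\Pi=\{t\}\times(0,1]$. By o-minimality, one piece contains $\{t\}\times(0,s_0]$ for some $s_0>0$. Since $v(s_0/2)\ge v^+>t$, Lemma 2(b) provides a polynomial deflection $\rho$ for $(t,s_0)$. The maps $\rho\circ\tau_{t,s}$, $0<s\le s_0$, form a definable family of deflections for $(t,s)$, all bounded by $\max_B\|\rho\|$.

Define $(g^s,h^s)$ by (1), with the deflection $\rho\circ\tau_{t,s}$ and $\alpha=s$. Put $(g^0,h^0):=(g,h)$. By Lemma 2(a), these maps converge uniformly to $(g,h)$ as $s\downarrow0$, and no problem with $s>0$ has a feasible point with $f(x)\le t$. The family $(f,g^s,h^s)$, $0\le s\le s_0$, is defined by one formula with real parameters. Collecting these parameters and $s$ in the vector $a$ gives a single template for all its members.

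Suppose that a method announces $t'\le t$ for $(f,g,h)$. It has made finitely many calls. By strictness, the answers are also valid bounds for $(f,g^s,h^s)$ if $s>0$ is small. They can be completed to convergent bounding procedures for that problem, because the bounds on finitely many boxes do not affect convergence. On this input, the method makes the same announcement, which is now false. □

**Corollary 4.** *For a feasible problem with definable $f$, $g$, and $h$, the following are equivalent.*

*(i) The problem is stable.*

*(ii) Algorithm 2 terminates for every $\varepsilon>0$, every template, and all convergent bounding procedures.*

*(iii) There is a valid enclosure method whose announcements have infimum $v^*$ for every template and all convergent bounding procedures.*

**Proof.** Corollary 3 shows that (i) implies (ii). If (ii) holds, Algorithm 2 without the stopping test satisfies (iii). If (i) fails, Theorem 5 with $v^*<t<v^+$ rules out (iii). □

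Corollary 4 does not apply to methods that also use enclosures of derivatives or exact values of coefficients. Exact polynomial information can be passed to our algorithm through $D$, as Example 2 shows.

### 5.2. Examples

**Example 1 (No Regular Feasible Point).** Let $D=B=[-1,1]^5$, $f(x)=x_5$, and $g(x)=-x_5^3$. With the complex numbers $z_1=x_1-\frac12\sin x_5+\mathrm ix_2$ and $z_2=x_3+\mathrm ix_4$, put
$$h(x):=\bigl(\operatorname{Re}(2z_1\bar z_2),\ \operatorname{Im}(2z_1\bar z_2),\ |z_1|^2-|z_2|^2\bigr).$$
The zero set of $h$ is the curve $\Gamma=\{z_1=z_2=0\}$, and $v^*=0$. The Jacobian of $h$ vanishes on $\Gamma$, so MFCQ fails at every feasible point. Test H fails for every partition, because $A\subseteq B\setminus\Gamma$ and $B\setminus\Gamma$ is homotopy equivalent to $S^3$, whose second homology is zero.

Nevertheless, the problem is stable. For small $\eta$, consider the four-dimensional ball given by $x_5=\eta^{1/3}$ and $|z_1|^2+|z_2|^2\le1/16$. On this ball, $g=-\eta$. On its boundary, $h$ is a rescaled Hopf map, which is not null-homotopic. Every $\eta$-perturbation therefore has a feasible point in the ball, and $v(\eta)\le\eta^{1/3}$. Theorems 3(a) and 4 apply.

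**Example 2 (Complementarity).** Minimize $x_1+x_2$ on $[0,1]^2$ subject to $x_1x_2=0$ and $e^{x_1}-x_2-1=0$. The only feasible point is the origin. If both equations are part of $h$, the problem is not stable, because $x_1x_2+\eta$ has no zero in the box.

Instead, let $D=\{x\in[0,1]^2\mid x_1x_2=0\}$ and $h(x)=e^{x_1}-x_2-1$. For $0<\eta\le1$, we have $h(\eta,0)\ge\eta$ and $h(0,\eta)=-\eta$. Every $\eta$-perturbation thus has a zero on the path in $D$ between these two points, and $v(\eta)\le\eta$. This formulation is stable, and Algorithm 2 terminates.

## 6. Conclusion

For problems with factorable equality constraints, stability of the minimal value is enough for an SBB algorithm to terminate with valid bounds. The proof rests on a computable bound for the size of a sign triangulation, which reduces feasibility verification to a finite search. For definable data, stability is also necessary in the sense of Corollary 4. For general continuously differentiable constraints, a test based on linear algebra weakens the LICQ assumption of Füllner et al. (2024) to MFCQ at one globally minimal point.

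We have not implemented the method. Test T involves a proof search and an enumeration of complexes, and we do not expect it to be practical in this form. Two questions remain open. The first is whether Test T can be replaced by a test with a reasonable running time. The second is whether enclosures of derivatives yield convergence for all smooth factorable problems that are stable merely under $C^1$-small perturbations.
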